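# Sound Advantage Transformations: The Sample Cost of Guaranteed Ascent in Natural Policy Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized Advantage Transformation (RAT) estimates a natural policy gradient by altering the advantages inside a vanilla policy gradient. The mean of the vanilla estimator is never a descent direction for the return. We ask which alterations keep this property, which we call *soundness*, and how many samples it costs. RAT is not sound for any batch size, damping or number of inner iterations. Suppose that scores are bounded by $L$, advantages are compatible, the policy gradient is $b$ and the natural gradient is $g^*$. We show that, for stable estimators at constant relative accuracy, soundness costs $\Theta(L^2\|g^*\|/\|b\|)$ samples on every problem. The upper bound comes from a held-out rotation that makes any estimator sound. Transformations that are linear in the advantages can be much more expensive: with $N$ samples they carry a hidden Tikhonov damping of order $L^2/N$.

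## 1 Introduction

The natural policy gradient (NPG) multiplies the policy gradient by the inverse Fisher matrix (Kakade, 2001). This matrix is positive definite, so the NPG points uphill and vanishes exactly where the policy gradient does.

Sun (2026) estimates the NPG by keeping the vanilla estimator and transforming its advantages. The resulting method, RAT, is a regularized block Kaczmarz iteration. On some ill-conditioned problems it needs far fewer samples than stochastic gradient descent on the same regression. Its guarantees bound the distance to the NPG, but say nothing about the sign of the change in return.

Once advantages may be transformed, one can ask which transformations are harmless. **Which of them never point downhill in expectation, and how much of the speed of RAT can they keep?** We answer this for estimators with a fixed budget of on-policy samples, including nonlinear and randomized ones. Our results are the following.

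- RAT can point downhill even with exactly compatible advantages. Every sound estimator has a leave-one-out form.
- On every compatible problem, a sound and stable estimator needs $\Omega(L^2\|g^*\|/\|b\|)$ samples. A new estimator, the held-out rotation, matches this bound.
- Sound and stable linear transformations obey a stronger bound, which is also tight up to a constant.
- On a two-parameter example with Fisher condition number $1/\sigma$, undamped RAT needs $O(1)$ samples, the best sound estimator needs $\Theta(\sigma^{-2/3})$, and sound linear transformations need $\Omega(\sigma^{-1})$.

## 2 Related work

**Bias of subsampled natural gradients.** On inconsistent systems, regularized block Kaczmarz converges in mean to a reweighted least-squares solution (Goldshlager et al., 2025). The closest work to ours is Goldshlager et al. (2026). They prove that under squared volume sampling the mean update is a positive semidefinite matrix times the gradient. Such sampling needs access to many more rows than the batch contains. They also observe that the usual alternative, with independent batches for the gradient and the Fisher matrix, can behave very differently from the one-batch method.

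Nayak et al. (2026) use sample splitting of this kind to debias adaptive optimizers. Zhang et al. (2026) combine Poisson batch sizes with determinantal averaging (Dereziński and Mahoney, 2019), and recover the damped NPG as the number of workers grows. Schwab (2026) studies ascent for length-normalized updates.

**Unbiased estimation and lower bounds.** Hoeffding (1977) described the symmetric unbiased estimators of zero under moment constraints. The algebra in our Theorem 1 is his, and we include a proof for our setting. Bhattacharjee et al. (2026) use rare states to prove worst-case sample lower bounds for natural gradient steps. We combine rare states with Hoeffding's structure and a Cauchy–Schwarz step in the style of Chapman and Robbins (1951).

**Position of this work.** The work on bias above analyzes particular corrections. We bound all of them at once, on each individual problem, including problems that RAT solves from a handful of samples. To our knowledge, both the lower bounds and the matching estimator are new. The matrix used in that estimator is borrowed from the linear-gradient form of ordinary differential equations (McLachlan et al., 1999).

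## 3 Preliminaries

**On-policy problems.** Fix the number of parameters $p$ and a bound $L>0$. A sample $z=(h,y)$ consists of a score $h=\nabla_\theta\log\pi(a|s;\theta)$ and an advantage $y$. A *problem* is a finitely supported law $\nu$ on $Z=\{h\in\mathbb R^p:\|h\|\le L\}\times\mathbb R$ with
$$\mathbb Eh=0,\qquad \mathbb Ey=0,\qquad F:=\mathbb E[hh^\top]\succ0 .$$
Its policy gradient is $b=\mathbb E[hy]$, and its NPG is $g^*=F^{-1}b$. The problem is *compatible* if $y=h^\top g^*$ almost surely.

Every finite Markov decision process with such scores gives a problem. Conversely, every problem arises at $\theta=0$ from a bandit whose actions are the atoms of $\nu$, with reward $y$ and policy $\pi_\theta(z)\propto\nu(z)e^{\theta^\top h}$.

**Estimators and RAT.** An *estimator with budget $N$* maps $N$ i.i.d. samples to a vector $u\in\mathbb R^p$. It may use internal randomness, with finite second moment for each input. We write $U(\nu)=\mathbb Eu$.

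An estimator is *linear* if it is linear in $(y_1,\dots,y_N)$ for fixed scores and fixed randomness. Let $H$ be the matrix whose rows are the sampled scores. A transformation $\tilde y=M(H)y$, followed by backpropagation, gives the linear estimator $u=H^\top\tilde y$.

At a fixed policy, RAT starts from $g_0=0$ and iterates
$$g_j=g_{j-1}+H_j^\top(\lambda I+H_jH_j^\top)^{-1}(y^{(j)}-H_jg_{j-1})\tag{1}$$
over minibatches $(H_j,y^{(j)})$ of size $B$. The whole run is one linear estimator, whether the minibatches are fresh or reshuffled from one rollout.

**Soundness and stability.** An estimator is

- *sound* if $b^\top U(\nu)\ge0$ on every problem;
- *$\Lambda$-stable* if $\mathbb E\|u\|^2\le\Lambda^2\|g^*\|^2$ on every compatible problem.

Stability only excludes blow-up on noiseless data. Any guarantee $\mathbb E\|u-g^*\|^2\le\|g^*\|^2$, such as Theorem 1 of Sun (2026), implies it with $\Lambda=2$.

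Averaging an estimator over its randomness and over the order of the samples preserves $U$, linearity and stability. In the structural results and lower bounds we therefore take $u$ to be deterministic and symmetric.

## 4 Sound Advantage Transformations

We first describe the form of sound estimators, then bound their speed, and finally construct one that meets the bound. All proofs are in the appendices.

### 4.1 Leave-One-Out Structure

**Proposition 1 (RAT is not sound).** *For all $B,k\ge1$ and $\lambda>0$, there is a compatible problem with $p=2$ on which iteration (1), with fresh minibatches, satisfies $b^\top\mathbb Eg_k<0$.*

This is consistent with the convergence theorem of Sun (2026). The iterates approach $g^*$ in Euclidean distance, but that distance does not control the sign of $b^\top g_k$.

**Theorem 1 (Form of sound estimators).** *The following are equivalent, and both hold for every sound estimator.*

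1. *$U(\nu)=0$ on every problem with $b=0$.*
2. *There are symmetric functions $Q,R,r$ of $N-1$ samples such that*
$$u=\sum_{i=1}^N\Big[Q(z_{-i})\,h_iy_i+R(z_{-i})\,h_i+r(z_{-i})\,y_i\Big].$$

Here $z_{-i}$ omits sample $i$, $Q$ and $R$ are matrices, and $r$ is a vector. The first term preconditions each sample gradient using only the other samples. The last two terms have mean zero, and they include the leave-one-out baseline of Kool et al. (2019).

One may ask for more than soundness, namely a mean that points exactly along the damped NPG. This has a sharp threshold.

**Proposition 2 (Exact direction).** *Fix $\varepsilon\ge0$. There is an estimator with budget $N$ whose mean is a positive multiple of $(F+\varepsilon I)^{-1}b$ on every problem if and only if $N\ge p$.*

The construction is a fixed-size version of known determinantal identities (Dereziński et al., 2022; Zhang et al., 2026). The converse rules out any such identity in the regime $N\ll p$ for which RAT was designed.

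### 4.2 The Cost of Soundness

For a problem with $b\neq0$, define
$$N^*=\frac{L^2\|g^*\|}{\|b\|}.$$
This number lies between $L^2/\lambda_{\max}(F)$ and $L^2/\lambda_{\min}(F)$.

**Theorem 2 (Lower bound on every problem).** *Let $u$ be sound and $\Lambda$-stable, with budget $N$. On every compatible problem with $b\ne0$,*
$$\|U(\nu)\|\le\frac{4\Lambda N}{L^2}\,\|b\|=4\Lambda\,\frac{N}{N^*}\,\|g^*\| .$$
*In particular, $\mathbb E\|u-g^*\|^2\le\frac14\|g^*\|^2$ forces $N\ge N^*/(8\Lambda)$.*

The bound holds even for an estimator designed with $\nu$ in mind. It assumes no bound on the size of $u$ on incompatible problems. In the other direction, it shows that any stable method that beats $N^*/(8\Lambda)$ on even one compatible problem points downhill on some other problem.

> **Intuition.** Add rare states whose advantages agree with $g^*$. The mean update is a polynomial in their probabilities, and stability limits how fast it can vary. Now give these states *signed* weights of size $1/N^*$, chosen to cancel the gradient. No environment has such weights, but soundness forces the polynomial to vanish there anyway. The original problem is within $O(1/N^*)$ of this zero, so its mean update is small.

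### 4.3 Hidden Damping in Linear Transformations

**Theorem 3 (Hidden damping).** *Let $u$ be linear, sound and $\Lambda$-stable, with budget $N$. On every problem, compatible or not,*
$$\|U(\nu)\|\le8\Lambda\,\Big\|\Big(F+\frac{L^2}{N}I\Big)^{-1}b\Big\| .$$
*Conversely, let $T$ be the strictly lower triangular part of $HH^\top$. The transformation $\tilde y=(L^2I+T)^{-1}y$ is sound and $2$-stable. On every problem it satisfies $\|U(\nu)\|\ge\|(F+L^2I/N)^{-1}b\|$.*

The triangular transformation is one pass of the least-mean-squares rule (Widrow and Hoff, 1960), written in sample space. So no sound and stable linear transformation moves further in mean than plain stochastic gradient descent on the regression, up to a constant factor.

### 4.4 Held-Out Rotation

Matching Theorem 2 therefore requires a nonlinear transformation. Take any base estimator with budget $n$, for example RAT. Draw $2n$ samples and set $\kappa=n/(8L^2)$.

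1. From the first $n$ samples, compute the base estimate $\hat g$ and the vanilla gradient $\hat b=\frac1n\sum_{i\le n}h_iy_i$.
2. Project $\hat g$ onto the half-space $\{w:w^\top\hat b\ge0\}$, and then onto the ball $\{w:\|w\|\le\kappa\|\hat b\|\}$. Call the result $w$.
3. Compute the vanilla gradient $\tilde b$ of the other $n$ samples, and return
$$u=Q\tilde b,\qquad Q=\frac{w\hat b^\top-\hat bw^\top+(w^\top\hat b)I}{\|\hat b\|^2},\tag{2}$$
with $Q=0$ if $\hat b=0$.

In the plane spanned by $\hat b$ and $w$, the matrix $Q$ is the rotation and scaling that carries $\hat b$ to $w$. It is learned on one half of the data and applied to the other.

The extra cost is $O(np)$ operations. If $\hat g$ is a combination of sampled scores, as in RAT, then so is $u$. The update is then still a vanilla policy gradient with transformed advantages.

**Theorem 4 (Guarantees for held-out rotation).**

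*(a) Estimator (2) is sound for every base estimator and every $n$.*

*(b) If the base estimator is $\Lambda$-stable with $\Lambda\ge1$, then (2) is $3\Lambda$-stable.*

*(c) On every compatible problem with $b\neq0$ and $n\ge16N^*$,*
$$\big(\mathbb E\|u-g^*\|^2\big)^{1/2}\le5\big(\mathbb E\|\hat g-g^*\|^2\big)^{1/2}+11\sqrt{N^*/n}\;\|g^*\| .$$

*(d) On any problem with $b\ne0$, let $x$ satisfy $x^\top b\ge0$, for instance $x=(F+\varepsilon I)^{-1}b$. Let $V=\mathbb E\|hy-b\|^2$, $n\ge16L^2\|x\|/\|b\|$ and $0<\delta\le\frac12$. With probability at least $1-2V/(n\delta^2\|b\|^2)$,*
$$\|u-x\|\le3\|\hat g-x\|+10\delta\|x\| .$$

Theorems 2 and 4 together determine the cost of soundness. Suppose a stable estimator reaches relative root-mean-square error $1/20$ on a compatible problem with $n_0$ samples. Its rotation is sound and stable, and reaches relative error $1/2$ with $O(n_0+N^*)$ samples. By Theorem 2, the term $N^*$ cannot be avoided on any compatible problem.

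## 5 Illustration of the Three Regimes

Let $\xi_1,\xi_2$ be independent random signs and $0<\sigma<1$. Consider the compatible problem
$$h=(\xi_1,\sqrt\sigma\,\xi_2),\qquad g^*=(\sigma^{2/3},1),\qquad y=h^\top g^*,\qquad L^2=2 .$$
Here $F=\operatorname{diag}(1,\sigma)$ and $N^*\sim2\sigma^{-2/3}$ as $\sigma\to0$. Euclidean error may overstate the importance of flat directions, so we use the Fisher norm $\|v\|_F^2=v^\top Fv$ and put
$$\mathrm{err}(u)=\mathbb E\|u-g^*\|_F^2\,/\,\|g^*\|_F^2 .$$

**Proposition 3 (Separation).** *Fix $\Lambda$ and let $\sigma\to0$.*

*(a) One undamped RAT step $u=H^+y$ on $n$ samples is $1$-stable and has $\mathrm{err}(u)\le2^{3-n}$.*

*(b) Its held-out rotation has $\mathrm{err}(u)\to0$ if $n\sigma^{2/3}\to\infty$.*

*(c) Every sound $\Lambda$-stable estimator has $\mathrm{err}(u)\ge1-o(1)$ if $N\sigma^{2/3}\to0$.*

*(d) Every linear, sound and $\Lambda$-stable estimator has $\mathrm{err}(u)\ge1-o(1)$ if $N\sigma\to0$.*

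| Class of stable estimators | Samples needed for $\mathrm{err}\le1/4$ |
|---|---|
| Unrestricted | $O(1)$ |
| Sound | $\Theta(\sigma^{-2/3})$ |
| Sound and linear | $\Omega(\sigma^{-1})$ |

## 6 Limitations and Conclusion

**Limitations.** Our estimators see only scores and advantages, sampled independently at a fixed policy with a fixed budget. The lower bounds use exact soundness and do not cover estimators that may descend slightly. The bounds match at constant relative accuracy, and we do not claim that the dependence on accuracy in Theorem 4 is optimal. Outside Section 5, errors are Euclidean. The rotation requires the score bound $L$, and it is guaranteed to be accurate only when the vanilla gradient is well estimated. We have not tested it on control benchmarks.

**Conclusion.** An advantage transformation preserves the stationary points of the return exactly when it has leave-one-out form. For stable estimators, a guarantee against descent costs order $L^2\|g^*\|/\|b\|$ samples on each compatible problem, and a held-out rotation attains this cost. Linear transformations pay the larger price of a damping of order $L^2/N$.

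## A Structure of Sound Estimators

Write $[h,y]=\frac12(\delta_{(h,y)}+\delta_{(-h,-y)})$. This is the law of a state with two equally likely actions. It is centered, and its gradient is $hy$.

**Proof of Proposition 1.** Begin with scalar scores $a_1=L$ and $a_2=L/2$, and the law $\frac12[a_1,r_1]+\frac12[a_2,r_2]$. The first RAT step is $g_1=\sum_ih_iy_i/(\lambda+\sum_ih_i^2)$, so
$$\mathbb Eg_1=\frac B2(\omega_1a_1r_1+\omega_2a_2r_2),\qquad\omega_s=\mathbb E\Big(\lambda+a_s^2+\sum_{i=2}^Bh_i^2\Big)^{-1}.$$
Since $\omega_1<\omega_2$, we can choose $a_1r_1=1$ and $a_2r_2=-q$ with $\omega_1/\omega_2<q<1$. Then $b=(1-q)/2>0$, while $\mathbb Eg_1<0$.

Put $\gamma=\mathbb E[\lambda/(\lambda+\sum_ih_i^2)]>0$. The minibatches are independent, so $\mathbb Eg_j=\gamma\,\mathbb Eg_{j-1}+\mathbb Eg_1$. Hence $\mathbb Eg_k<0$.

Now replace the scores by $(L,0)$ and $(L/2,\delta)$, keeping the advantages. The quantity $b^\top\mathbb Eg_k$ is continuous in $\delta$ and negative at $\delta=0$. For small $\delta>0$ the two scores have norm at most $L$ and are linearly independent. The law is then a compatible problem. ∎

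For the next proofs, let $m(z)=(hy,h,y)\in\mathbb R^{2p+1}$. Extend $m$ linearly, and $u$ multilinearly, to finitely supported signed measures on $Z$. Put $U(\rho)=u(\rho,\dots,\rho)$, which agrees with the earlier definition on problems.

**Lemma 1.** *Every sound estimator satisfies condition 1 of Theorem 1. Under that condition, $U(\rho)=0$ for every finitely supported signed measure $\rho$ with $m(\rho)=0$.*

**Proof.** Suppose $\nu$ has zero gradient and $d=U(\nu)\ne0$. For $0<t<1$, the law
$$\nu_t=(1-t)\nu+t\,[Ld/\|d\|,-1]$$
is a problem with gradient $-tLd/\|d\|$. Since $U(\nu_t)\to d$ as $t\to0$, soundness fails for small $t$. This proves the first claim.

For the second claim, choose a finite set $S\subset Z$ that contains the support of $\rho$ and the points $(Le_k,1)$ for $k\le p$. Take it closed under changing the sign of $h$ and, separately, the sign of $y$. Let $W$ be the linear space of signed measures on $S$ with $m=0$.

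The uniform law on $S$ lies in $W$. So the elements of $W$ whose weights are all positive form a nonempty open subset of $W$. Each of them is a positive multiple of a problem with zero gradient. The homogeneous polynomial $U$ therefore vanishes on this open subset, and hence on all of $W$. ∎

**Proof of Theorem 1.** Condition 2 gives $U(\nu)=N\,\mathbb E[Q]\,b$ by independence, which implies condition 1.

Assume condition 1. By Lemma 1 and polarization, $u(\rho_1,\dots,\rho_N)=0$ whenever $m(\rho_i)=0$ for all $i$. The set $m(Z)$ spans $\mathbb R^{2p+1}$. So there is a linear map $\ell$ from $\mathbb R^{2p+1}$ to finitely supported signed measures with $m(\ell(v))=v$.

Put $\rho_i=\delta_{z_i}-\ell(m(z_i))$, so that $m(\rho_i)=0$. Telescoping gives
$$u(z_1,\dots,z_N)=\sum_{i=1}^Nu\big(\rho_1,\dots,\rho_{i-1},\ell(m(z_i)),\delta_{z_{i+1}},\dots,\delta_{z_N}\big).$$
The $i$-th term has the form $A_i(z_{-i})\,m(z_i)$ for a matrix $A_i$. Averaging over permutations of the samples gives condition 2. The claim about sound estimators is part of Lemma 1. ∎

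**Proof of Proposition 2.** *Necessity.* Take $\gamma>0$ small. For $t\in[0,1]$, consider
$$\nu_t=\sum_{k=1}^p\Big(\gamma(k+t)\,[Le_k,1]+\gamma k\,[Le_k,-1]\Big),$$
completed to a probability law by an atom at $(0,0)$. Every coordinate of $b$ equals $\gamma Lt$. The matrix $F+\varepsilon I$ is diagonal, with entries $f_k(t)=\varepsilon+\gamma L^2(2k+t)$.

The coordinates $U_k(t)$ of $U(\nu_t)$ are polynomials of degree at most $N$. The hypothesis gives the polynomial identities $U_1f_1=U_kf_k$, together with $U_1(0)=0$ and $U_1\not\equiv0$. The roots of $f_1,\dots,f_p$ are distinct and negative. So $U_1$ vanishes at $0$ and at the roots of $f_2,\dots,f_p$, which forces $N\ge p$.

*Sufficiency.* Let $H_{(k)}$ and $y_{(k)}$ collect the first $k$ samples, and put $K_k=H_{(k)}H_{(k)}^\top$. With the convention $0^0=1$, define
$$u=\sum_{k=1}^p\frac{\varepsilon^{p-k}}{k!}\,H_{(k)}^\top\operatorname{adj}(K_k)\,y_{(k)} .$$
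For i.i.d. pairs of vectors $(a_i,c_i)$, the Cauchy–Binet and Andréief identities show that $\frac1{k!}\mathbb E\det(c_i^\top a_j)_{i,j\le k}$ is the sum of the principal $k\times k$ minors of $\mathbb E[ac^\top]$. Take $a=h$ and $c=h+yv$, for $v\in\mathbb R^p$. This gives
$$\det(\varepsilon I+F+bv^\top)=\varepsilon^p+\sum_{k=1}^p\frac{\varepsilon^{p-k}}{k!}\,\mathbb E\det\big(K_k+y_{(k)}(H_{(k)}v)^\top\big).$$
Comparing the terms linear in $v$ yields $U(\nu)=\det(F+\varepsilon I)\,(F+\varepsilon I)^{-1}b$. ∎

## B Lower Bounds

**Proof of Theorem 2.** Write $x=g^*$, $\bar x=x/\|x\|$ and $\bar b=b/\|b\|$.

*Step 1: cancel the gradient with compatible states.* Let $w_\pm$ be the unit vector along $\bar x\pm\bar b$, or zero if that vector vanishes. Since $\|\bar x\pm\bar b\|^2=2(\bar x\pm\bar b)^\top\bar x$, we have $w_\pm w_\pm^\top\bar x=\frac12(\bar x\pm\bar b)$. Therefore
$$(w_+w_+^\top-w_-w_-^\top)\,x=\|x\|\,\bar b .$$
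Define
$$\rho_\pm=[Lw_\pm,\;Lw_\pm^\top x],\qquad\rho=\frac{\rho_+-\rho_-}{N^*},\qquad\bar\rho=\frac{\rho_++\rho_-}2,\qquad t=\frac2{N^*}.$$
Then $m(\rho)=(b,0,0)=m(\nu)$, and $|\rho|\le t\bar\rho$ as measures.

*Step 2: use soundness.* Lemma 1 gives $U(\nu-\rho)=0$. Let $M_k^2$ be the value of $\mathbb E\|u\|^2$ when $k$ samples come from $\bar\rho$ and $N-k$ come from $\nu$. Expanding $U(\nu-\rho)$ multilinearly and isolating the term $U(\nu)$, we get
$$\|U(\nu)\|\le\sum_{k=1}^N\binom Nkt^kM_k .\tag{3}$$

*Step 3: use stability.* The mixture $(N\nu+\bar\rho)/(N+1)$ is a compatible problem with the same natural gradient $x$. Stability on this problem gives
$$\sum_{k=0}^N\binom NkN^{-k}M_k^2\le(1+1/N)^N\Lambda^2\|x\|^2\le e\Lambda^2\|x\|^2 .\tag{4}$$

*Step 4: combine.* By (3), (4) and Cauchy–Schwarz,
$$\|U(\nu)\|^2\le e\Lambda^2\|x\|^2\sum_{k=1}^N\binom Nk(Nt^2)^k\le e\big(e^{N^2t^2}-1\big)\Lambda^2\|x\|^2 .$$
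If $Nt\le\frac12$, then $e(e^{N^2t^2}-1)\le e^{5/4}N^2t^2\le4N^2t^2$, so $\|U(\nu)\|\le2Nt\Lambda\|x\|$. If $Nt>\frac12$, the same inequality follows from $\|U(\nu)\|\le\Lambda\|x\|$. Substituting $t=2/N^*$ proves the bound.

Finally, $\mathbb E\|u-x\|^2\le\frac14\|x\|^2$ implies $\|U(\nu)\|\ge\frac12\|x\|$, and hence $N\ge N^*/(8\Lambda)$. ∎

**Proof of Theorem 3.** Fix the law of the scores. By linearity, the mean of $u$ under the advantages $h^\top x$ equals $Px$, for a matrix $P$ that does not depend on $x$. The law of $(h,\,y-h^\top g^*)$ is a problem with zero gradient, so its mean update vanishes by Lemma 1. Hence $U(\nu)=Pg^*$.

Put $\varepsilon=L^2/N$ and $D=(F+\varepsilon I)^{-1}F$. For every $x$, stability and Theorem 2 give
$$\|Px\|\le\Lambda\|x\|,\qquad\|Px\|\le4\Lambda\|Fx\|/\varepsilon .$$
Split $g^*=x_1+x_2$, where $x_1$ lies in the eigenspaces of $F$ with eigenvalue at least $\varepsilon/4$ and $x_2$ lies in the others. The first bound gives $\|Px_1\|\le5\Lambda\|Dx_1\|$, and the second gives $\|Px_2\|\le5\Lambda\|Dx_2\|$. Since $Dx_1\perp Dx_2$,
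$$\|U(\nu)\|\le5\sqrt2\,\Lambda\|Dg^*\|\le8\Lambda\|(F+\varepsilon I)^{-1}b\| .$$

For the triangular transformation, let $g_i=\sum_{j\le i}h_j\tilde y_j$. Forward substitution gives $\tilde y_i=(y_i-h_i^\top g_{i-1})/L^2$. Taking expectations,
$$U(\nu)=\big(I-(I-F/L^2)^N\big)F^{-1}b .$$
We have $F\preceq L^2I$, and $1-(1-s)^N\ge Ns/(1+Ns)$ for $s\in[0,1]$. Diagonalizing $F$ gives both soundness and the lower bound on $\|U(\nu)\|$.

On a compatible problem, $g_i-g^*=(I-h_ih_i^\top/L^2)(g_{i-1}-g^*)$. Thus $\|g_N-g^*\|\le\|g^*\|$, which gives $2$-stability. ∎

## C Guarantees for Held-Out Rotation

**Lemma 2.** *We have $Q\hat b=w$, $Q+Q^\top\succeq0$ and $\|Q\|\le\kappa$. If $\hat b\ne0$, then also $\|Q\|=\|w\|/\|\hat b\|\le\|\hat g\|/\|\hat b\|$.*

**Proof.** If $\hat b=0$, then $w=0$ and $Q=0$. Assume $\hat b\neq0$. The identity $Q\hat b=w$ follows by substitution. Projection onto the ball is a positive rescaling, so $w^\top\hat b\ge0$.

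The matrix $A=w\hat b^\top-\hat bw^\top$ is skew-symmetric, with $\|A\|^2=\|w\|^2\|\hat b\|^2-(w^\top\hat b)^2$. Hence $Q+Q^\top\succeq0$. Also $\|(cI+A)v\|^2=c^2\|v\|^2+\|Av\|^2$ for every scalar $c$, which gives $\|Q\|=\|w\|/\|\hat b\|\le\kappa$. Both projections are nonexpansive and fix $0$, so $\|w\|\le\|\hat g\|$. ∎

**Proof of Theorem 4.** *(a)* The matrix $Q$ is independent of $\tilde b$. So $b^\top U(\nu)=\mathbb E[b^\top Qb]\ge0$.

*Estimates for (b) and (c).* Take a compatible problem and write $x=g^*$. If $x=0$ then $u=0$, so assume $x\ne0$. Put
$$\beta=\kappa\|b\|/\|x\|=n/(8N^*).$$
Since $\mathbb E\|hy\|^2\le L^2x^\top Fx\le L^2\|x\|\|b\|$,
$$\mathbb E\|\hat b-b\|^2=\mathbb E\|\tilde b-b\|^2\le\frac{\|b\|^2}{8\beta}.\tag{5}$$
Let $G$ be the event $\|\hat b\|\ge\|b\|/2$. The scalar $b^\top hy/\|b\|$ has mean $\|b\|$, variance at most $L^2\|x\|\|b\|$, and deviation from its mean at most $2L^2\|x\|$. Bernstein's inequality gives
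$$\mathbb P(G^c)\le\exp\left(-\frac{n\|b\|^2/4}{2\cdot\frac43L^2\|x\|\|b\|}\right)=e^{-3\beta/4}.\tag{6}$$

*(b)* By independence and (5),
$$\mathbb E\|u\|^2\le\Big(1+\frac1{8\beta}\Big)\|b\|^2\,\mathbb E\|Q\|^2 .$$
If $\beta\le1$, then $\|Q\|\le\kappa$ bounds the right side by $(\beta^2+\beta/8)\|x\|^2\le\frac98\|x\|^2$.

If $\beta>1$, use $\|Q\|\le2\|\hat g\|/\|b\|$ on $G$ and $\|Q\|\le\kappa$ on $G^c$. By (6),
$$\|b\|^2\,\mathbb E\|Q\|^2\le\big(4\Lambda^2+\beta^2e^{-3\beta/4}\big)\|x\|^2\le(4\Lambda^2+1)\|x\|^2,$$
because $\beta^2e^{-3\beta/4}\le(8/3)^2e^{-2}<1$. In both cases $\mathbb E\|u\|^2\le9\Lambda^2\|x\|^2$.

*(c)* Now $\beta\ge2$. Put $\Delta=\|\hat g-x\|$. Compatibility gives $x^\top\hat b=\frac1n\sum_i(h_i^\top x)^2\ge0$. On $G$ we also have $\|x\|\le\kappa\|\hat b\|$. So on $G$ both projections fix $x$, and $\|w-x\|\le\Delta$. Since $u=w+Q(\tilde b-\hat b)$, on $G$ we obtain
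$$\|u-x\|\le\Delta+(\Delta+\|x\|)\frac{\|\tilde b-\hat b\|}{\|\hat b\|}\le\Delta\Big(2+\frac{2\|\tilde b\|}{\|b\|}\Big)+2\|x\|\frac{\|\tilde b-\hat b\|}{\|b\|}.$$
By (5), $\mathbb E\|\tilde b\|^2\le(1.04\|b\|)^2$ and $\mathbb E\|\tilde b-\hat b\|^2\le\|b\|^2/(4\beta)$. The variables $\Delta$ and $\tilde b$ are independent, so Minkowski's inequality gives
$$\big(\mathbb E\|u-x\|^2\mathbf 1_G\big)^{1/2}\le5(\mathbb E\Delta^2)^{1/2}+\|x\|/\sqrt\beta .$$

On $G^c$ we use $\|u-x\|\le\|x\|+\kappa\|\tilde b\|$. By (6) and independence,
$$\big(\mathbb E\|u-x\|^2\mathbf 1_{G^c}\big)^{1/2}\le e^{-3\beta/8}(1+1.04\beta)\|x\|\le2.75\,\|x\|/\sqrt\beta .$$
The last step uses $1+1.04\beta\le1.54\beta$ and $\beta^{3/2}e^{-3\beta/8}\le8e^{-3/2}$. Adding the two bounds proves (c), since $3.75\sqrt8<11$.

*(d)* By Chebyshev's inequality, with the stated probability both $\hat b$ and $\tilde b$ lie within $\delta\|b\|$ of $b$. On that event,
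$$\|\hat b\|\ge\|b\|/2\ge\|x\|/\kappa,\qquad x^\top\hat b\ge-\delta\|x\|\|b\| .$$
The projection $x'$ of $x$ onto the half-space therefore satisfies $\|x'-x\|\le2\delta\|x\|$. It also satisfies $\|x'\|\le\|x\|$, so it lies in the ball. Nonexpansiveness gives $\|w-x\|\le\|\hat g-x\|+2\delta\|x\|$. Lemma 2 gives $\|u-w\|\le4\delta\|w\|$. Hence
$$\|u-x\|\le(1+4\delta)\|w-x\|+4\delta\|x\|\le3\|\hat g-x\|+10\delta\|x\| .\qquad∎$$

## D Calculations for the Illustration

**Proof of Proposition 3.** Put $a=\sigma^{2/3}$ and $x=g^*=(a,1)$. Then $b=(a,\sigma)$ and $\|x\|_F^2=\sigma(1+\sigma^{1/3})$.

*(a)* On a compatible problem, $H^+y$ is an orthogonal projection of $g^*$, so the estimator is $1$-stable. In the example it equals $x$ unless all $n$ products $\xi_1\xi_2$ agree, which has probability $2^{1-n}$. In that case the error $v$ is orthogonal to a sampled score, so $v_1^2=\sigma v_2^2$. Then $\|v\|_F^2=2\sigma v_2^2\le2\sigma\|x\|^2\le4\sigma$, and the bound follows.

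*(b)* Let $c$ and $\tilde c$ be the averages of $\xi_1\xi_2$ over the two halves. Then
$$\hat b=(a+\sqrt\sigma\,c,\ \sigma+a\sqrt\sigma\,c),\qquad\tilde b-\hat b=(\tilde c-c)\sqrt\sigma\,(1,a).$$
Let $E$ be the event $|c|\le\sigma^{1/6}/2$. Eventually $n\ge\sigma^{-2/3}$, and then Hoeffding's inequality gives
$$\mathbb P(E^c)\le2e^{-n\sigma^{1/3}/8}\le2e^{-\sqrt n/8}.$$
We always have $\|u\|\le\kappa\|\tilde b\|=O(n)$, and $\sigma\ge n^{-3/2}$. So $E^c$ contributes $o(1)$ to $\mathrm{err}(u)$.

On $E$ we have $|c|<1$, so $\hat g=x$. Also $\hat b_1\ge a/2$ and $|\hat b_2|\le2\sigma$. Since $x^\top\hat b\ge0$ and $\kappa\|\hat b\|\ge na/32\to\infty$, eventually $w=x$.

Identify $\mathbb R^2$ with $\mathbb C$. A scalar matrix plus a skew-symmetric one acts as a complex multiplication, so $Q$ is multiplication by $x/\hat b$. Using $(a+i)(1+ia)=i(1+a^2)$,
$$u-x=\frac{x(\tilde b-\hat b)}{\hat b}=(1+a^2)(\tilde c-c)\sqrt\sigma\;\frac{\hat b_2+i\hat b_1}{\|\hat b\|^2}.$$
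Therefore, on $E$,
$$\frac{\|u-x\|_F^2}{\sigma}=O\Big((\tilde c-c)^2\Big(\frac{\sigma^2}{a^4}+\frac{\sigma}{a^2}\Big)\Big)=O\big((\tilde c-c)^2\sigma^{-2/3}\big).$$
Since $\mathbb E(\tilde c-c)^2=2/n$ and $n\sigma^{2/3}\to\infty$, we get $\mathrm{err}(u)\to0$.

*(c) and (d)* In case (c), Theorem 2 gives $\|U(\nu)\|\le2\sqrt2\,\Lambda Na\to0$. In case (d), Theorem 3 gives $\|U(\nu)\|\le8\Lambda(a+N\sigma/2)\to0$. In both cases Jensen's inequality, applied to the second coordinate, yields
$$\mathrm{err}(u)\ge\frac{(1-U_2(\nu))^2}{1+\sigma^{1/3}}\longrightarrow1 .\qquad∎$$
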